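# Local Convergence of Physical Learning in Linear Circuits without Coercivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** McGinnis, Li and Mori proved that Equilibrium Propagation (EP), Coupled Learning (CL) and Adjoint Coupled Learning (AL) converge in a linear circuit near any solution that satisfies a coercivity condition. We remove that condition. All three methods converge near every solution, in continuous and discrete time and at any fixed nudge. The loss is at most $Ct^{-1-1/d}$, where, for inputs imposed at nodes, $d$ is the number of non-input nodes through which no current flows. A chain of kite circuits shows that the exponent is optimal for every $d$. Uniform exponential decay holds if and only if the coercivity matrix has maximal rank, which may be less than full rank. Finally, when coercivity fails by one dimension, as it does in the slowest examples, the continuous-time dynamics converge exponentially from almost every nearby initial condition.

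## 1. Introduction

A resistor network can be trained without a processor. Each edge compares its voltage drop in two equilibria and adjusts its own conductance, while Kirchhoff's laws carry the output error across the network. Equilibrium Propagation [13] and Coupled Learning [15] both work in this way, and the latter has been realized in hardware [4]. Their losses are not convex, so convergence is in question even when training starts close to a solution.

Global results are available in special situations. Huijzer, Chaffey, Besselink and van Waarde [6] proved convergence of a target-clamped rule in networks without hidden nodes. Van Waarde, Scellier and Nguyen [16] extended this to nonlinear elements, and obtained subsequential convergence to stationary points when hidden nodes are present. For EP and CL, McGinnis, Kline and Mori [9] proved exponential convergence for crossbar arrays. They also showed that a circuit with one input and one output node either learns or loses an edge.

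For general linear circuits, the closest result is that of McGinnis, Li and Mori [10], who also introduced AL. They prove local exponential convergence of all three methods under a *coercivity condition*, which says that the Jacobian of the output has full row rank. By Sard's theorem, this holds for almost every target. Their kite circuit shows that it can fail for a simple symmetric target, and their theorems then give neither a rate nor convergence.

In this paper, we treat every solution. Our main results (Theorems 5.1 and 8.1) state that EP, CL and AL always converge locally, with loss at most $Ct^{-1-1/d}$. The integer $d$, which we call the *defect*, can be read off from the currents in the trained circuit. The exponent cannot be improved for any $d$ (Theorem 6.4). We also find the exact condition for uniform exponential convergence (Theorem 6.1). It is strictly weaker than coercivity, and it holds on a dense open part of the solution set for every target. When the Jacobian has corank one, slow trajectories form a null set (Theorem 7.4). Whether this last statement holds in higher corank remains open. As in [10], all results are local and concern one input–target pair.

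The passage from a gradient inequality to convergence is due to Łojasiewicz [8]; see [1, 3] for discrete versions and rates. For the gradient flows of EP and AL, his theorem gives convergence with an unspecified exponent. Our main estimate determines the exponent by locating a gap among the sizes of the voltage drops. Exponents of this kind were recently computed for matrix factorization in [5, 7], and [7] also obtains linear convergence for almost every initialization of a special form. Rebjock and Boumal [12] showed that the Polyak–Łojasiewicz inequality is equivalent to the Morse–Bott property. For circuits, we find that smoothness of the solution set already suffices. Our almost-everywhere result uses a volume argument in the tradition of Poincaré recurrence and of Rantzer [11]. A different approach to degenerate critical points, by blow-up, appears in [2].

Section 2 previews the results on the kite circuit, and Section 3 sets up the three methods. Section 4 proves the estimates that replace coercivity, and Section 5 deduces local convergence. Section 6 determines when exponential convergence is lost and how slow learning can then be. Section 7 proves the almost-everywhere result. Section 8 treats the discrete update.

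## 2. A First Example

The kite of [10] has a source at voltage $1$, a ground, and two *wing* nodes, each joined to both the source and the ground. A *middle* node is joined to the wings by conductances $\kappa^+$ and $\kappa^-$. Write $x^\pm$ for the wing voltages and $x^0$ for the middle voltage. Kirchhoff's law at the middle node gives

$$
x^+-2x^0+x^-=u\beta,\qquad u:=x^+-x^-,\qquad \beta:=\frac{\kappa^--\kappa^+}{\kappa^-+\kappa^+}. \tag{1}
$$

Take the left side as the output, with target $0$. The solutions form two hypersurfaces, and coercivity fails where they cross.

The planar gradient flow of $\frac12u^2\beta^2$ suggests what to expect. It conserves $u^2-\beta^2$, so the loss decays like $t^{-2}$ on the lines $u=\pm\beta$ and exponentially elsewhere. The learning dynamics are not this planar flow, but we will prove that they too have worst rate $t^{-2}$ and converge exponentially almost everywhere.

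## 3. Mathematical Set-Up

**The circuit.** Consider a connected graph with $N$ nodes and $M$ edges. Let $B$ be its $N\times M$ incidence matrix, with columns $b_e$. Write $\Delta_ez=b_e^\top z$ and $\Delta z=B^\top z$. For conductances $k>0$, the Laplacian is $L(k)=B\operatorname{diag}(k)B^\top$.

Inputs and outputs are encoded by $P\in\mathbb R^{N\times I}$ and $Q\in\mathbb R^{N\times O}$. As in [10], we assume that they are independent, so that $[P\ Q]$ has full column rank, and that $Z:=\ker P^\top$ contains no nonzero constant vector. Given an input $v$, the *free state* $x=x(k)$ is determined by

$$
P^\top x=v,\qquad \langle z,Lx\rangle=0\quad\text{for all }z\in Z.
$$

Given a target $w$, the residual, loss and solution set are

$$
r=Q^\top x-w,\qquad \Phi=\tfrac12\|r\|^2,\qquad \mathcal S=\{k>0: r(k)=0\}.
$$

Define $R=R(k)$ by requiring that $Rf\in Z$ and $\langle z,LRf\rangle=\langle z,f\rangle$ for all $z\in Z$. This matrix is symmetric and positive semidefinite, with kernel $\operatorname{range}P$. Hence $D:=(Q^\top RQ)^{-1}$ exists and is positive definite. All these quantities are rational in $k$. With $\partial_e=\partial/\partial k_e$, we have

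$$
\partial_eR=-Rb_eb_e^\top R,\qquad \partial_ex=-Rb_e\,\Delta_ex,\qquad J:=\nabla_kr=-Q^\top RB\operatorname{diag}(\Delta x). \tag{2}
$$

**The three methods.** Each method compares a base state $x_0$ with a nudged state.

- EP starts from the free state and injects the current $\eta Qr$.
- CL starts from the free state and clamps the output to $Q^\top x+\eta r$.
- AL starts from the state with output clamped to $w$, whose Lagrange multiplier is $Dr$, and moves the clamp to $w+\eta Dr$.

In each case the nudged state is $x_0+\eta y$, where $y=RQWr$ and:

| | EP | CL | AL |
|---|---|---|---|
| $W$ | $\mathrm{Id}$ | $D$ | $D^2$ |
| $x_0$ | $x$ | $x$ | $x-RQDr$ |

**Learning dynamics.** The update on edge $e$ is

$$
F_e(k)=\frac{(\Delta_e(x_0+\eta y))^2-(\Delta_ex_0)^2}{2\eta}=\Delta_ex_0\,\Delta_ey+\frac\eta2(\Delta_ey)^2. \tag{3}
$$

Throughout, we fix one of the three methods and any $\eta\ge0$, with $\eta=0$ denoting the small-nudge limit. Until Section 8 we study

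$$
\dot k=F(k). \tag{4}
$$

We also fix $k^*\in\mathcal S$ and set $x^*=x(k^*)$. The letters $c,C$ denote positive constants. Unless stated otherwise, these and the constants in $\mathcal O(\cdot)$ are uniform near $k^*$.

The weighted loss $\Phi_W=\frac12\langle r,Wr\rangle$ is comparable to $\Phi$. Since $y$ and $x_0-x$ are $\mathcal O(\|r\|)$, equations (2) and (3) give

$$
F=-J^\top Wr+\mathcal O(\|r\|^2),\qquad \nabla\Phi_W=J^\top Wr+\mathcal O(\|r\|^2). \tag{5}
$$

## 4. Weak Coercivity Estimates

**Defect and rank.** The *active edges* at $k^*$ are $\mathcal E'=\{e:\Delta_ex^*\ne0\}$. If there are none, then $r\equiv0$, so we assume $\mathcal E'\neq\emptyset$. The *defect* of $k^*$ is

$$
d:=\dim\{z\in Z:\Delta_ez=0\text{ for all }e\in\mathcal E'\}.
$$

When the inputs are node voltages, $d$ is the number of non-input nodes that meet no active edge. Indeed, in any connected component of the active edges, a node of highest voltage has positive net outflow and so is an input. The vectors $z$ above therefore vanish on these components, and they are arbitrary on the remaining non-input nodes.

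Let $B'$ consist of the columns $b_e$ with $e\in\mathcal E'$. Keeping $\mathcal E'$ fixed as $k$ varies, put

$$
A(k):=Q^\top R(k)B'.
$$

By (2), $A(k^*)$ and $J(k^*)$ have the same rank. The coercivity condition of [10] is that this rank equals $O$. We say that $k^*$ has *maximal rank* if

$$
\operatorname{rank}A(k^*)=\max_{k>0}\operatorname{rank}A(k).
$$

Coercivity implies maximal rank. Since $s\mapsto RQs$ is injective, $\dim\ker A^\top\le d$. In particular, $d=0$ implies coercivity.

**Solving the linearized problem.** Although $J$ need not be onto, its range contains $r$ near $k^*$, and we can bound the size of a preimage.

**Lemma 4.1.** *For every $k$ near $k^*$ there is $\xi\in\mathbb R^M$ with*

$$
J(k)\xi=r(k),\qquad \|\xi\|\le C\|r(k)\|^{1/(d+1)}.
$$

*Proof.* A solvable linear system has a solution whose norm is at most a constant times that of the right side, where the constant depends only on the matrix. We apply this twice. Each time, the matrix belongs to a finite family that does not depend on $k$.

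Let $a=\frac12\min_{e\in\mathcal E'}|\Delta_ex^*|$. Take $k$ so close to $k^*$ that $\|r\|<1$ and $|\Delta_ex|>a$ on $\mathcal E'$. We may assume $r\ne0$. Put $\varepsilon=\|r\|^{1/(d+1)}$, and for $j=0,\dots,d+1$ define

$$
\mathcal E_j=\{e:|\Delta_ex|>a\varepsilon^j\},\qquad Z_j=\{z\in Z:\Delta_ez=0\text{ for all }e\in\mathcal E_j\}.
$$

Then $\mathcal E'\subset\mathcal E_0\subset\dots\subset\mathcal E_{d+1}$. The $d+2$ spaces $Z_j$ are therefore nested and have dimension at most $d$. So $Z_j=Z_{j+1}$ for some $j\le d$, and we fix such a $j$.

Consider the system

$$
P^\top h=0,\qquad Q^\top h=r,\qquad \Delta_eh=\Delta_ex\quad(e\notin\mathcal E_{j+1}).
$$

It is solved by $x-x^*$, because edges outside $\mathcal E_{j+1}$ are inactive at $k^*$. Its right side is $\mathcal O(\varepsilon^{j+1})$, because $\|r\|=\varepsilon^{d+1}\le\varepsilon^{j+1}$. Hence it has a solution $h$ with $\|h\|\le C\varepsilon^{j+1}$.

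For $z\in Z$ we have

$$
\langle z,Lh\rangle=\langle z,L(h-x)\rangle=\sum_{e\in\mathcal E_{j+1}}k_e\,\Delta_ez\,\Delta_e(h-x).
$$

The first expression shows that this functional of $z$ has norm $\mathcal O(\varepsilon^{j+1})$. The last shows that it vanishes on $Z_{j+1}=Z_j$. It is therefore a combination of the functionals that define $Z_j$:

$$
\langle z,Lh\rangle=\sum_{e\in\mathcal E_j}\alpha_e\Delta_ez\quad(z\in Z),\qquad \|\alpha\|\le C\varepsilon^{j+1}.
$$

Since $h\in Z$, this means that $h=R\sum_{e\in\mathcal E_j}\alpha_eb_e$. Set $\xi_e=-\alpha_e/\Delta_ex$ on $\mathcal E_j$, and $\xi_e=0$ elsewhere. By (2), $J\xi=Q^\top h=r$. Since $|\Delta_ex|>a\varepsilon^j$ on $\mathcal E_j$, we have $\|\xi\|\le C\varepsilon$. ∎

**Lemma 4.2.** *If $k^*$ has maximal rank, then $\xi$ can be chosen with $\|\xi\|\le C\|r(k)\|$.*

*Proof.* The equations for the two free states give $x-x^*=-R(k)\,(L(k)-L(k^*))\,x^*$. The vector $(L(k)-L(k^*))x^*$ is a combination of the columns of $B'$, so $r(k)\in\operatorname{range}A(k)$.

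The rank of $A$ is constant near $k^*$, so its pseudoinverse is bounded there. Thus $r=A\alpha$ with $\|\alpha\|\le C\|r\|$. Take $\xi_e=-\alpha_e/\Delta_ex$ on $\mathcal E'$, and $\xi_e=0$ elsewhere. ∎

**Theorem 4.3 (Weak coercivity).** *Let $\gamma=1/(d+1)$. There is a closed ball $U\subset\{k>0\}$ centered at $k^*$ on which*

$$
\|F\|\ge c\|r\|^{2-\gamma},\qquad \langle\nabla\Phi_W,F\rangle\le-\tfrac34\|F\|^2. \tag{6}
$$

*If $k^*$ has maximal rank, the same holds with $\gamma=1$.*

*Proof.* With $\xi$ from the appropriate lemma,

$$
c\|r\|^2\le\langle Wr,J\xi\rangle\le C\|J^\top Wr\|\,\|r\|^\gamma.
$$

So $\|J^\top Wr\|\ge c\|r\|^{2-\gamma}$, and the error terms in (5) are at most $C\|r\|^\gamma\|J^\top Wr\|$. On a small enough ball they are an arbitrarily small fraction of the main term, which gives (6). ∎

In particular, $\|r\|^2\le C\|F\|$ on $U$, and every fixed point in $U$ is a solution.

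## 5. Stability and Local Convergence

**Theorem 5.1.** *Let $k^*$ be any point of $\mathcal S$, and let $d$ be its defect. For each of EP, CL and AL and each $\eta\ge0$, there are $\delta,C,\nu>0$ with the following property. Every solution of (4) with $\|k(0)-k^*\|<\delta$ exists for all $t\ge0$, converges to a point $k_\infty\in\mathcal S$, and satisfies*

$$
\int_t^\infty\|\dot k\|\,ds\le C\|r(k(t))\|^{1/(d+1)}. \tag{7}
$$

*If $d\ge1$, then*

$$
\Phi(k(t))\le C(1+t)^{-1-1/d},\qquad \|k(t)-k_\infty\|\le C(1+t)^{-1/(2d)}. \tag{8}
$$

*If $k^*$ has maximal rank, and in particular if $d=0$, then*

$$
\Phi(k(t))\le Ce^{-\nu t}\,\Phi(k(0)). \tag{9}
$$

*Proof.* We follow Łojasiewicz's length argument. Points of $\mathcal S$ are fixed, so we may assume $r\ne0$ along the trajectory. While $k(t)\in U$, (6) gives

$$
\dot\Phi_W\le-\tfrac34\|F\|^2\le-c\,\Phi_W^{2-\gamma},\qquad \frac{d}{dt}\Phi_W^{\gamma/2}\le-c\|F\|. \tag{10}
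$$

By the last inequality, the length travelled before leaving $U$ is at most $C\|r(k(0))\|^\gamma\le C\delta^\gamma$. For small $\delta$, the trajectory therefore never leaves $U$. The same inequality then gives (7), so $k(t)$ converges.

For $\gamma=1/(d+1)<1$, integrating the first part of (10) gives

$$
\Phi_W(k(t))\le\big(\Phi_W(k(0))^{\gamma-1}+ct\big)^{-1/(1-\gamma)}.
$$

Since $1/(1-\gamma)=1+1/d$, this and (7) prove (8). For $\gamma=1$, integration gives (9). In both cases $r(k_\infty)=0$. ∎

By (7), $k^*$ is Lyapunov stable. The convergence is uniform in $k(0)$, so $k_\infty$ depends continuously on $k(0)$.

## 6. Loss of Exponential Convergence

**An exact criterion.** We first show that maximal rank is also necessary for (9).

**Theorem 6.1.** *For each method and each $\eta\ge0$, the following are equivalent.*

*(a) The solution $k^*$ has maximal rank.*

*(b) There are $\delta,C,\nu>0$ such that $\Phi(k(t))\le Ce^{-\nu t}$ for all $t\ge0$ whenever $\|k(0)-k^*\|<\delta$.*

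*(c) The set $\mathcal S$ is a $C^1$ submanifold near $k^*$.*

*Proof.* Theorem 5.1 shows that (a) implies (b).

Assume (b). Let $\xi\in\ker J(k^*)$, and start at $k(0)=k^*+s\xi$ with $s>0$ small. Then $\|r(k(0))\|\le Cs^2$. Since $\Phi_W$ is nonincreasing,

$$
\|F(k(t))\|\le C\|r(k(t))\|\le C\min\{s^2,e^{-\nu t/2}\}.
$$

The trajectory has length $\mathcal O(s^2\log(1/s))$, so $\mathcal S$ contains a point $k^*+s\xi+o(s)$.

Choose components of $r$ whose gradients at $k^*$ form a basis of the row space of $J(k^*)$. Near $k^*$, their common zero set is an analytic manifold $\mathcal M\supset\mathcal S$, which we write as a graph over $\ker J(k^*)$. Suppose that some component of $r$ does not vanish identically on $\mathcal M$ near $k^*$. Its lowest-order Taylor term is then a nonzero homogeneous polynomial on $\ker J(k^*)$. Evaluating at the points just found shows that this polynomial vanishes at every $\xi$, a contradiction. So $\mathcal S=\mathcal M$ near $k^*$, which is (c).

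Before proving that (c) implies (a), we record two facts.

First, *for every $k\in\mathcal S$, the space $\ker J(k)$ is spanned by velocities of smooth curves in $\mathcal S$ through $k$.* Changing the conductances of edges inactive at $k$ does not change the free state. It is therefore enough to consider $\xi\in\ker J(k)$ supported on the edges active at $k$. Let $z=-RB\operatorname{diag}(\Delta x)\xi$, so that $z\in Z$ and $Q^\top z=0$. Keep the inactive conductances fixed, and on active edges set

$$
k_e(s)=k_e+\frac{s\,\xi_e\,\Delta_ex}{\Delta_ex+s\Delta_ez}.
$$

Then

$$
L(k(s))(x+sz)=L(k)(x+sz)+sB\operatorname{diag}(\Delta x)\xi,
$$

which is orthogonal to $Z$. So $x+sz$ is the free state of $k(s)$. Thus $k(s)\in\mathcal S$ for small $s$, and $k'(0)=\xi$.

Second, *the rank of $A(k)$ does not depend on the conductances in $\mathcal E'$.* A vector $\omega$ lies in $\ker A(k)^\top$ exactly when $z=R(k)Q\omega$ has zero drop on $\mathcal E'$. In that case, changing the conductances in $\mathcal E'$ leaves $Lz$ unchanged, and hence leaves $RQ\omega$ unchanged.

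Now assume (c). By the first fact, $T_k\mathcal S=\ker J(k)$, so $\operatorname{rank}J$ is constant on $\mathcal S$ near $k^*$. If $k$ agrees with $k^*$ on $\mathcal E'$, then $x(k)=x^*$, so $k\in\mathcal S$ and $\operatorname{rank}J(k)=\operatorname{rank}A(k)$. By the second fact, $\operatorname{rank}A$ is constant on a full neighborhood of $k^*$. All larger minors of $A$ are rational functions that vanish on an open set, so they vanish identically. This is (a). ∎

**Corollary 6.2.** *For every target, the solutions of maximal rank are open and dense in $\mathcal S$.*

*Proof.* Condition (c) is open. The rank of $A(k)$ is maximal for a dense set of $k$, and it depends only on the inactive conductances. So an arbitrarily small change in these conductances makes it maximal. Such a change preserves the free state and the active edges. ∎

**Remark 6.3.** Coercivity can fail at every solution without any loss of exponential convergence. In the kite, take the outputs $x^+,x^0,x^-$, each with target $\frac12$. Every solution has $d=1$. The map $RQ$ is a bijection onto $Z$, so $\operatorname{rank}A(k)=2<3$ for all $k$. Thus every solution has maximal rank, and none is coercive.

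**Reduction to a center manifold.** We use the following reduction theorem [14, Chapter 5]. Suppose that a smooth vector field has an equilibrium at which no eigenvalue has positive real part. Then, for any finite $m\ge1$, there are local $C^m$ coordinates $(p,q)$ centered at the equilibrium in which the flow reads

$$
\dot p=f(p),\qquad \dot q=\Lambda(p,q)\,q. \tag{11}
$$

Here $\Lambda$ is continuous, and the eigenvalues of $\Lambda(0,0)$ have negative real part. The manifold $\mathcal C=\{q=0\}$ is tangent to the center subspace.

By (5), the Jacobian matrix $\nabla F$ equals $-J^\top WJ$ at $k^*$. So the theorem applies, with $T_{k^*}\mathcal C=\ker J(k^*)$. We take $m=d+2$. Trajectories that start near $k^*$ remain in the chart by Theorem 5.1, and $q$ decays exponentially along them. In particular, $\mathcal S\subset\mathcal C$ near $k^*$.

**A chain of kites.** Connect $d\ge1$ kites in parallel between one source and one ground. Let $u_j,\beta_j$ be the quantities in (1) for the $j$th kite, and put $u_{d+1}=0$. Use $d$ outputs, each linear in the node voltages and each with target zero:

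$$
r_j=(x_j^+-2x_j^0+x_j^-)-u_{j+1}=u_j\beta_j-u_{j+1},\qquad j=1,\dots,d. \tag{12}
$$

The matrix $[P\ Q]$ has full column rank, since $x_j^0$ appears only in the $j$th output.

Let $k^*=(1,\dots,1)$. All non-input voltages equal $\frac12$, so $k^*\in\mathcal S$. The nodes that meet no active edge are the $d$ middle nodes, so the defect is $d$.

The map $k\mapsto(u_1,\dots,u_d,\beta_1,\dots,\beta_d)$ vanishes at $k^*$ and is a submersion there. To see this, note that the kites do not interact. The function $\beta_j$ depends only on $\kappa_j^\pm$ and has nonzero differential. By (2), the derivative of $u_j$ in the conductance from the source to its $+$ wing is $\frac16$. It follows from (12) that $\operatorname{rank}J(k^*)=d-1=O-1$.

**Theorem 6.4 (Sharpness).** *In the chain of $d$ kites, for each method and each $\eta\ge0$, there are trajectories of (4) starting arbitrarily close to $k^*$ such that, for all large $t$,*

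$$
\Phi(k(t))\ge c\,t^{-1-1/d},\qquad \|k(t)-k_\infty\|\ge c\,t^{-1/(2d)}.
$$

*Proof.* Complete $(u,\beta)$ to coordinates $(u,\beta,\zeta)$ centered at $k^*$, and write $\sigma=(\sigma_0,\dots,\sigma_d)=(u_1,\beta_1,\dots,\beta_d)$. The space $\ker J(k^*)$ is the common kernel of the differentials of $u_2,\dots,u_d$. Hence $(\sigma,\zeta)$ are local coordinates on $\mathcal C$.

In these coordinates, $\mathcal S=\{\sigma_0\cdots\sigma_d=0\}$. Indeed, (12) shows that the product vanishes on $\mathcal S$. Conversely, suppose it vanishes at a small $(\sigma,\zeta)$. Setting $u_{j+1}=\sigma_0\cdots\sigma_j$ produces a solution. This solution lies in $\mathcal C$, so it is the point of $\mathcal C$ with coordinates $(\sigma,\zeta)$.

Thus $r|_{\mathcal C}$ vanishes on each hyperplane $\sigma_i=0$. Integrating its mixed derivative in $\sigma_0,\dots,\sigma_d$ gives

$$
\|r\|\le C|\sigma_0\cdots\sigma_d|\quad\text{on }\mathcal C. \tag{13}
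$$

For small $\varepsilon>0$, consider the simplex

$$
\mathcal T=\Big\{\sigma_i\ge0,\ \sum_i\sigma_i=\varepsilon,\ \zeta=0\Big\}\subset\mathcal C.
$$

Trajectories from $\mathcal T$ stay in $\mathcal C$. They cannot cross the hyperplanes $\sigma_i=0$, which consist of fixed points. So $\sigma(k_\infty)$ has nonnegative entries, at least one of which is zero.

If $\sigma(k_\infty)$ were nonzero for all $k(0)\in\mathcal T$, then rescaling it to have sum $\varepsilon$ would define a continuous retraction of $\mathcal T$ onto its boundary. By Brouwer's theorem, no such retraction exists. Hence some trajectory from $\mathcal T$ has $\sigma(k_\infty)=0$. It starts in the interior of $\mathcal T$, because boundary points are fixed, so $r\ne0$ along it.

For this trajectory, let $\ell(t)=\int_t^\infty\|F\|\,ds$. By (13) and (7),

$$
c\|r\|^{1/(d+1)}\le\|k(t)-k_\infty\|\le\ell(t)\le C\|r\|^{1/(d+1)}. \tag{14}
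$$

For large $t$, choose $t'<t$ with $\ell(t')=2\ell(t)$. The Cauchy–Schwarz inequality, (10) and (14) give

$$
\ell(t)^2=\Big(\int_{t'}^t\|F\|\,ds\Big)^2\le\tfrac43\,t\,\Phi_W(k(t'))\le Ct\,\ell(t)^{2d+2}.
$$

So $\ell(t)\ge ct^{-1/(2d)}$, and (14) yields both bounds. ∎

## 7. Genericity of Exponential Convergence

We now show that, in corank one, slow trajectories are exceptional. The idea is that volume on $\mathcal C$ shrinks no faster than the residual. Since only a finite volume is available, the residual is integrable in time along almost every trajectory. The first lemma shows that this is enough.

**Lemma 7.1.** *If a trajectory in Theorem 5.1 satisfies $\int_0^\infty\|r\|\,dt<\infty$, then it converges exponentially.*

*Proof.* In this proof, constants may depend on the trajectory. Let $J_\infty,W_\infty$ denote values at $k_\infty$, and let $\Pi_\infty$ be the orthogonal projection onto $\operatorname{range}J_\infty^\top$. Put $h=k-k_\infty$ and $\rho(t)=\sup_{s\ge t}\|h(s)\|$. Since $r=J_\infty h+\mathcal O(\|h\|^2)$, equation (5) gives

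$$
\dot h=-J_\infty^\top W_\infty r+\mathcal O(\|h\|\|r\|)=-J_\infty^\top W_\infty J_\infty h+\mathcal O(\|h\|^2).
$$

Let $s\ge t$. Apply $\mathrm{Id}-\Pi_\infty$ to the first expression and integrate over $[s,\infty)$. Apply $\Pi_\infty$ to the second and use variation of constants on $[t,s]$. We obtain

$$
\|(\mathrm{Id}-\Pi_\infty)h(s)\|\le C\rho(t)\int_t^\infty\|r\|,\qquad \|\Pi_\infty h(s)\|\le e^{-c(s-t)}\rho(t)+C\rho(t)^2.
$$

Choose $t_0$ with $e^{-ct_0}\le\frac14$. Then $\rho(t+t_0)\le\frac12\rho(t)$ for all large $t$. ∎

**Linearizing the update.** Put

$$
X=\operatorname{diag}(\Delta x_0),\qquad Y=\operatorname{diag}(\Delta y),\qquad J_0=-Q^\top RBX,\qquad H=J_0^\top WJ_0.
$$

Since $J_0=J+\mathcal O(\|r\|)$, (5) also holds with $J_0$ in place of $J$. The diagonal of $XY=YX$ is $-J_0^\top Wr$. Together with $\|r\|^2\le C\|F\|$, this gives

$$
\|XY\|\le\|J_0^\top Wr\|\le C\|F\|. \tag{15}
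$$

**Lemma 7.2.** *There are matrices $K_1,K_2$, bounded near $k^*$, such that*

$$
\nabla F=-H+XK_1Y+YK_2X+\mathcal O(\|r\|^2).
$$

*Proof.* Let $T=RQD$ and $\bar R=R-TQ^\top R$. From (2),

$$
\partial_eT=-\bar Rb_eb_e^\top T,\qquad \partial_e(Dr)=-DQ^\top Rb_e\,\Delta_e(x-Tr).
$$

For EP, CL and AL, the vector $y$ equals $RQr$, $Tr$ and $TDr$, respectively. The product rule gives

$$
\partial_ex_0=-R_1b_e\,\Delta_ex_0,\qquad \partial_ey=-R_2b_e\,\Delta_ey-RQWQ^\top Rb_e\,\Delta_ex_0,
$$

where $(R_1,R_2)$ is $(R,R)$, $(R,\bar R)$ and $(\bar R,\bar R)$, respectively. By (3),

$$
\nabla F=-YB^\top R_1BX-(X+\eta Y)\big(B^\top R_2BY+B^\top RQWQ^\top RBX\big).
$$

Expanding and using $\|Y\|\le C\|r\|$ proves the lemma. ∎

**Volume on the center manifold.** Let $\varphi_t$ be the flow of (4). For $k\in\mathcal C$, let $\mathcal J_t(k)$ be the Jacobian determinant of $\varphi_t|_{\mathcal C}$ with respect to surface measure.

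**Lemma 7.3.** *If $\operatorname{rank}J(k^*)=O-1$, then $\|r(\varphi_t(k))\|\le C\mathcal J_t(k)$ for all $t\ge0$ and all $k\in\mathcal C$ near $k^*$.*

*Proof.* Let $\lambda(k)\ge0$ be the smallest eigenvalue of the $O\times O$ matrix $W^{1/2}J_0J_0^\top W^{1/2}$. Its other $O-1$ eigenvalues stay away from zero near $k^*$. We compare both sides of the inequality with $\exp(-\int_0^t\lambda\,ds)$.

*The residual.* By (5) and (15),

$$
\dot\Phi_W=-\|J_0^\top Wr\|^2+\mathcal O(\|r\|^2\|F\|)\le(-2\lambda+C\|F\|)\,\Phi_W.
$$

Since $\int_0^\infty\|F\|\,dt\le C$, we obtain

$$
\|r(\varphi_t(k))\|\le C\exp\Big(-\int_0^t\lambda\,ds\Big). \tag{16}
$$

*The small eigenvalues.* The symmetric matrix $\nabla F(k^*)$ has a kernel of dimension $n=M-O+1=\dim\mathcal C$. For a matrix $G$ near $\nabla F(k^*)$, let $\Pi(G)$ be the spectral projection for its $n$ eigenvalues near zero, and let $g(G)=\operatorname{tr}(\Pi(G)G)$ be their sum. Both are analytic in $G$. The derivative of $g$ in a direction $\Gamma$ is $\operatorname{tr}(\Pi(G)\Gamma)$, because the derivative of $\Pi$ is off-diagonal in the splitting defined by $\Pi$, while $G$ is block diagonal.

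The matrix $H$ has the same nonzero eigenvalues as $W^{1/2}J_0J_0^\top W^{1/2}$, so $g(-H)=-\lambda$. Put $\Gamma=XK_1Y+YK_2X=\mathcal O(\|r\|)$. Lemma 7.2 and Taylor's theorem give

$$
g(\nabla F)=-\lambda+\operatorname{tr}(\Pi(-H)\Gamma)+\mathcal O(\|r\|^2).
$$

On the range of $\mathrm{Id}-\Pi(-H)$, the symmetric matrix $H$ has a bounded inverse. Hence $\mathrm{Id}-\Pi(-H)=HKH$ with $K$ bounded. Since $H$ begins and ends with a factor $X$, this equals $XK_3X$ with $K_3$ bounded. Therefore

$$
\operatorname{tr}(\Pi(-H)\Gamma)=\operatorname{tr}\big[(\mathrm{Id}-XK_3X)(XK_1Y+YK_2X)\big].
$$

After a cyclic permutation, each of the four terms contains the factor $XY$ or $YX$. By (15),

$$
g(\nabla F)=-\lambda+\mathcal O(\|F\|). \tag{17}
$$

*The volume.* Let the $M\times n$ matrix $\Xi(t)$ solve $\dot\Xi=(\nabla F)\Xi$ along the trajectory, starting from an orthonormal basis of $T_k\mathcal C$. Its columns span $T_{\varphi_t(k)}\mathcal C$, and $\mathcal J_t=\det(\Xi^\top\Xi)^{1/2}$.

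Let the rows of $V_*$ be an orthonormal basis of $\ker J(k^*)$, and set $V=V_*\Pi(\nabla F)$. Near $k^*$, the rows of $V$ form a basis of the row space of $\Pi(\nabla F)$. So $V\nabla F=G_cV$ for an $n\times n$ matrix $G_c$ with trace $g(\nabla F)$. Moreover, $V$ restricted to the tangent space of $\mathcal C$ has a bounded inverse, since it is an isometry at $k^*$.

Put $\Theta=V\Xi$. Then $|\det\Theta|$ is comparable to $\mathcal J_t$, the matrix $\Xi\Theta^{-1}$ is bounded, and

$$
\dot\Theta=(G_c+\dot V\,\Xi\Theta^{-1})\,\Theta,\qquad \|\dot V\|\le C\|F\|.
$$

Liouville's formula and (17) give $\frac d{dt}\log|\det\Theta|=-\lambda+\mathcal O(\|F\|)$. Hence $\mathcal J_t\ge c\exp(-\int_0^t\lambda\,ds)$, and (16) completes the proof. ∎

**Theorem 7.4.** *Suppose $\operatorname{rank}J(k^*)\ge O-1$. For each method and each $\eta\ge0$, and for Lebesgue-almost every $k(0)$ near $k^*$, both $\Phi(k(t))$ and $\|k(t)-k_\infty\|$ decay exponentially along (4). The rate may depend on $k(0)$.*

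*Proof.* Theorem 5.1 covers rank $O$, so let the rank be $O-1$. Let $\mathcal C_0$ be a small neighborhood of $k^*$ in $\mathcal C$. For rational $a>0$, put

$$
\Omega_a=\{k\in\mathcal C_0:\Phi_W(\varphi_1(k))<a\le\Phi_W(k)\}.
$$

These countably many sets cover $\mathcal C_0\setminus\mathcal S$, because $\Phi_W$ decreases strictly off $\mathcal S$.

The images $\varphi_i(\Omega_a)$, $i=0,1,2,\dots$, are pairwise disjoint. Indeed, suppose $\varphi_i(k)=\varphi_j(k')$ with $i>j$ and $k\in\Omega_a$. Then $k'=\varphi_{i-j}(k)$, so $\Phi_W(k')<a$ and $k'\notin\Omega_a$. By stability, all the images lie in a part of $\mathcal C$ of finite volume. Lemma 7.3 now gives

$$
\int_{\Omega_a}\sum_{i\ge0}\|r(\varphi_i(k))\|\,d\mathrm{vol}(k)\le C\sum_{i\ge0}\mathrm{vol}\,\varphi_i(\Omega_a)<\infty.
$$

The sum on the left is therefore finite for almost every $k\in\mathcal C_0$. Since $\Phi_W$ is monotone and comparable to $\Phi$, we have $\int_0^\infty\|r\|\,dt<\infty$ at these points. By Lemma 7.1, convergence is exponential from every point of $\mathcal C_0$ outside a null subset $\mathcal N$ of $\mathcal C$.

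In the coordinates (11), the trajectories from $(p,q)$ and $(p,0)$ approach each other exponentially. So exponential convergence can fail only when $(p,0)\in\mathcal N$. By Fubini's theorem, these initial conditions form a null set in $\mathbb R^M$. ∎

**Remark 7.5.** Theorem 7.4 applies to every circuit with one output, and to every chain of kites. It depends on the circuit structure through Lemma 7.2. For a general analytic residual the statement is false, as the scalar example $r(k)=(k-1)^2$ shows.

## 8. The Discrete Learning Rule

At a finite learning rate $\tau$, the update is $k^{n+1}=k^n+\tau F(k^n)$. The finite nudge is already included in $F$, so Theorem 4.3 applies unchanged.

**Theorem 8.1.** *Let $k^*$ be any point of $\mathcal S$, and let $d$ be its defect. For each method and each $\eta\ge0$, there are $\tau_0,\delta,C,\nu>0$ with the following property. If $0<\tau\le\tau_0$ and $\|k^0-k^*\|<\delta$, then the iterates stay positive and converge to a point $k^\infty\in\mathcal S$. If $d\ge1$, then*

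$$
\Phi(k^n)\le C(1+n\tau)^{-1-1/d},\qquad \|k^n-k^\infty\|\le C(1+n\tau)^{-1/(2d)}.
$$

*If $k^*$ has maximal rank, then $\Phi(k^n)\le Ce^{-\nu n\tau}\Phi(k^0)$.*

*Proof.* Let $2\varrho$ be the radius of the ball $U$ in Theorem 4.3. Choose $\tau_0$ so that

$$
\tau_0\max_U\|F\|\le\varrho,\qquad \tau_0\max_U\|\nabla^2\Phi_W\|\le\tfrac12.
$$

Write $\phi_n=\Phi_W(k^n)$. The iteration stops if $\phi_n=0$, so we need only consider positive values. If $\|k^n-k^*\|\le\varrho$, the next step stays in $U$, and Taylor's theorem with (6) gives

$$
\phi_n-\phi_{n+1}\ge\frac\tau2\|F(k^n)\|^2\ge c\tau\phi_n^{2-\gamma}. \tag{18}
$$

By concavity of $s\mapsto s^{\gamma/2}$, (18) and (6),

$$
\phi_n^{\gamma/2}-\phi_{n+1}^{\gamma/2}\ge\frac{\gamma\tau}4\,\phi_n^{\gamma/2-1}\|F(k^n)\|^2\ge c\|k^{n+1}-k^n\|.
$$

Summing gives $\|k^{n+1}-k^*\|\le\delta+C\delta^\gamma$, which is less than $\varrho$ for small $\delta$. By induction, these estimates hold for all $n$. So the iterates converge, and $\|k^n-k^\infty\|\le C\phi_n^{\gamma/2}$.

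For $\gamma=1$, (18) gives geometric decay. For $\gamma=1/(d+1)<1$, convexity of $s\mapsto s^{\gamma-1}$ gives

$$
\phi_{n+1}^{\gamma-1}-\phi_n^{\gamma-1}\ge(1-\gamma)\,\phi_n^{\gamma-2}(\phi_n-\phi_{n+1})\ge c\tau.
$$

Hence $\phi_n\le(\phi_0^{\gamma-1}+cn\tau)^{-1-1/d}$, and the stated bounds follow. ∎
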